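\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lev}{\mathsf{L}}
\newcommand{\Rob}{\textup{\textsc{Rob}}}
\newcommand{\Gap}{\textup{\textsc{Gap}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\List}{List}

\begin{document}

\title{Approximation Thresholds for Robust Multi-Stage Packing Throughout the Polynomial Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust $K$-stage problems with discrete budgeted uncertainty are typically $\Sigma^p_{2K-1}$-complete. Goerigk, Lendl and Wulf asked when hardness of this kind persists under constant-factor approximation. We answer the question for the class of packing problems.

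As the approximation factor $\rho$ grows, the quantifiers disappear one at a time. For every packing problem and $1\le m<K$, the approximation problem lies in $\Pi^p_{2m}$ once $\rho\ge K/m$, and in $\Sigma^p_{2m+1}$ once $\rho\ge (K-1)/m$. Our main result is that all these thresholds are sharp. For independent set in hypergraphs of rank three, and for all $K$ and $\rho$, the problem is complete for the lowest class that these bounds provide. A single problem thus passes through every level from $2K-1$ down to $2$. In graphs we obtain the same classification for $K\le3$, and we determine the level up to an additive two for all $K$. In particular, two-stage robust independent set is $\Sigma^p_3$-complete for $\rho<2$ and $\Pi^p_2$-complete for $\rho\ge2$. In contrast, recoverable robust independent set is $\Sigma^p_3$-complete for every constant factor.
\end{abstract}

\section{Introduction}

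\subsection{Motivation}

In a robust multi-stage problem, a decision maker and an adversary move in turns. Each additional stage adds two quantifiers, and for exact optimization these quantifiers usually cannot be removed. The level of a problem in the polynomial hierarchy tells us which kind of solver it needs \cite{Woe21}. A problem in NP has a compact mixed-integer formulation, while the higher levels call for increasingly deep nestings of such solvers.

In practice, multi-stage problems are mostly solved approximately. It is therefore important to know how many of the quantifiers are still needed when a constant factor in the objective may be lost. Goerigk, Lendl and Wulf \cite{GLW22} raise this as the first of their open questions: when is it $\Sigma_3^p$-hard to obtain even a constant-factor approximation?

For the traveling salesman problem their own reduction settles the matter, because its Yes-instances have value zero. Packing problems such as independent set behave differently. There the decision maker can always do nothing in a stage, and an attack on one item destroys only the profit of that item. We show that this leads to an exact trade-off: a factor $\rho$ reduces the number of quantifiers from about $2K$ to about $2K/\rho$, and no further.

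\subsection{Background}

Adjustable robustness was introduced in \cite{BGGN04}, recoverable robustness in \cite{LLMS09}, and budgeted uncertainty in \cite{BS03}. In \cite{GLW22}, the two-stage and recoverable versions of independent set, vertex cover and TSP with discrete budgeted uncertainty are shown to be $\Sigma_3^p$-complete, and their $K$-stage versions $\Sigma^p_{2K-1}$-complete. These results have since been extended to meta-theorems that cover many nominal problems \cite{GW23,GW24,GJOW26}. General robust integer programs are classified in \cite{PKGH26}. All of this work concerns exact optimization. For recoverable robust shortest path, a minimization problem, $\Sigma_3^p$-hardness of approximation is proved in \cite{JKZ24}.

Hardness of approximation above NP was developed in \cite{KL95,CFLS95,Uma99,HRT07}. Results on quantified satisfiability provide a gap on each level, but they let the adversary assign truth values. A budgeted adversary only lowers profits, and may spread the budget in any way. The closest precedent we know for a sharp threshold is due to Mossel and Umans \cite{MU02}: the VC dimension of a succinct set system is $\Sigma_3^p$-hard to approximate within $2-\eps$, and can be approximated within $2$ in AM. We are not aware of an earlier problem with sharp thresholds between arbitrarily many consecutive levels.

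Our reduction builds on several known ideas. It uses the conflict graph of a probabilistically checkable proof \cite{FGL96} and proofs of proximity \cite{BGH06,DR06,Din07}, which were applied to alternating games in \cite{Dru11}. We randomize proofs by secret sharing, in the spirit of \cite{DFK92}. That such randomization spreads large independent sets over the whole conflict graph is the insight behind the work of Feige and Kilian on the chromatic number \cite{FK98}. We also use list decoding of concatenated codes \cite{GS99,GS00}. For two stages, our upper bound is the familiar argument that one of the two stages earns half the profit; see \cite{KS06} for stochastic matching.

\subsection{Contributions}

An instance of a \emph{packing problem} defines a ground set $E$ and a nonempty family $\X\subseteq2^E$ that is closed under taking subsets and whose members can be recognized in polynomial time. Its robust $K$-stage version, as in \cite{GLW22}, has the value
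\[
\Rob=\max_{x^0}\ \min_{c^1\in\cU^1}\ \max_{x^1}\ \cdots\min_{c^{K-1}\in\cU^{K-1}}\ \max_{x^{K-1}}\ \sum_{\tau=0}^{K-1}c^\tau(x^\tau),
\]
where the sets $x^\tau\subseteq E$ are disjoint and their union is in $\X$. The profits $c^0$ are known. Each $\cU^\tau$ is a discrete budgeted uncertainty set: every item has a nominal and a reduced profit for stage $\tau$, and the adversary may \emph{attack} up to $\Gamma_\tau$ items, which then have their reduced profit in this stage. We call the maximizer the \emph{player}. For constants $K\ge2$ and rational $\rho\ge1$, approximation is formalized by the usual promise problem.

\begin{quote}
Problem $\rho$-\Gap\\
\textbf{Instance:} A robust instance and a number $t>0$ such that $\Rob\ge t$ or $\Rob<t/\rho$.\\
\textbf{Question:} Is $\Rob\ge t$?
\end{quote}

The problem belongs to a class if some language in the class contains all its Yes-instances and none of its No-instances. Hardness refers to deterministic polynomial-time many-one reductions. For $m=1,\dots,K-1$ define
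\[
\Lev_{2m}=\Pi^p_{2m},\quad \rho_{2m}=\frac Km,\qquad\qquad
\Lev_{2m+1}=\Sigma^p_{2m+1},\quad \rho_{2m+1}=\frac{K-1}m .
\]
Then $K=\rho_2>\rho_3>\dots>\rho_{2K-1}=1$. Put $\rho_1=\infty$, and let $j(K,\rho)$ be the index $j$ with $\rho_j\le\rho<\rho_{j-1}$.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $\rho\ge1$ and $j=j(K,\rho)$. For the robust $K$-stage version of every packing problem, $\rho$-\Gap{} is in $\Lev_j$. For independent set in hypergraphs with edges of size at most three, it is $\Lev_j$-complete, even if all profits are $0$ or $1$.
\end{theorem}

In particular, this classifies binary packing programs, already with constraints of the forms $x_u+x_v\le1$ and $x_u+x_v+x_w\le2$. Table~\ref{tab} shows the first cases. For the two independent set problems of \cite{GLW22} we prove the following.

\begin{theorem}\label{thm:graph}
Let $K\ge2$, $\rho\ge1$ and $j=j(K,\rho)$. For robust $K$-stage independent set in graphs, $\rho$-\Gap{} is $\Lev_j$-complete if $j\in\{2,3,2K-2,2K-1\}$, which covers all $\rho$ when $K\le3$. In all other cases it is in $\Lev_j$ and is $\Lev_{j-2}$-hard.
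\end{theorem}

\begin{theorem}\label{thm:rec}
For robust recoverable independent set with discrete budgeted uncertainty, $\rho$-\Gap{} is $\Sigma_3^p$-complete for every constant $\rho\ge1$.
\end{theorem}

Unless the polynomial hierarchy collapses, these theorems have the following consequences for independent set in graphs.
\begin{itemize}
\item The $\Sigma^p_{2K-1}$-hardness of the $K$-stage problem persists exactly for the factors $\rho<K/(K-1)$, and $\Sigma_3^p$-hardness persists exactly for $\rho<K$.
\item No mixed-integer program that can be built in polynomial time approximates the two-stage value within a constant factor.
\item The two-stage and the recoverable problem, which have the same exact complexity, lie on different levels from the factor $2$ onwards.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{c|cccccc}
 & $\Sigma_7^p$ & $\Pi_6^p$ & $\Sigma_5^p$ & $\Pi_4^p$ & $\Sigma_3^p$ & $\Pi_2^p$\\ \hline
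$K=2$ & & & & & $[1,2)$ & $[2,\infty)$\\
$K=3$ & & & $[1,3/2)$ & $[3/2,2)$ & $[2,3)$ & $[3,\infty)$\\
$K=4$ & $[1,4/3)$ & $[4/3,3/2)$ & $[3/2,2)$ & $[2,3)$ & $[3,4)$ & $[4,\infty)$
\end{tabular}
\caption{The factors $\rho$ for which Theorem~\ref{thm:main} gives completeness for each class.}\label{tab}
\end{table}

Section~\ref{sec:modules} develops the construction on which all hardness proofs rest. Section~\ref{sec:upper} proves the upper bounds and can be read on its own. Section~\ref{sec:hard} contains the reductions, and Section~\ref{sec:concl} lists open questions.

\section{The Table Game and Its Modules}\label{sec:modules}

We first recast quantified satisfiability as a game in which all rounds have the same form. We then build a set of vertices, called a module, that implements one round. In a module the player can earn about $U$ and never much more. Earning even $\eps U$ commits the player to a legal move of the game.

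The main difficulty is that a large gap requires a large budget. The adversary will be able to attack almost all vertices, including those that carry the player's proof, and need not follow any intended encoding. We therefore make \emph{every} attack answerable. Roughly speaking, the player flags a sparse part of the module where enough vertices survive, proves that this part is sparse, and responds to all strings whose codewords are correlated with it. The proof is randomized so that no attack can single it out.

\subsection{The Table Game}

Fix $j\ge2$ and let $m=\lfloor j/2\rfloor$. The following problem is $\Lev_j$-complete \cite{Sto76,Wra76}.
\begin{quote}
Problem $\mathrm{QSAT}_j$\\
\textbf{Instance:} A Boolean formula $\psi(a_0,b_1,a_1,\dots,b_m,a_m)$ on blocks of $n$ variables each. If $j$ is even, $\psi$ does not depend on $a_0$.\\
\textbf{Question:} Is $\Psi=\exists a_0\,\forall b_1\,\exists a_1\cdots\forall b_m\,\exists a_m\,\psi$ true?
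\end{quote}
By padding, we assume that $n$ exceeds any constant we need.

A \emph{table} is a pair $\cT=(\Lambda,f)$, where $\Lambda\subseteq\{0,1\}^n$ and $f$ maps sequences of at most $m$ elements of $\Lambda$ to $\{0,1\}^n$, such that
\[
\psi\bigl(f(),b_1,f(b_1),\dots,b_m,f(b_1,\dots,b_m)\bigr)=1\qquad\text{for all }b_1,\dots,b_m\in\Lambda .
\]
The table \emph{contains} the strings in $\Lambda$. A table $(\Lambda',f')$ \emph{extends} it if $\Lambda\subseteq\Lambda'$ and $f'$ extends $f$. A sequence of tables is a \emph{chain} if each extends the previous one. If $\Psi$ is true, we fix a winning strategy of the existential player. Its restriction to any set $\Lambda$ is a table.

In each round of the \emph{table game}, the adversary names a string. The player completes the round by giving a table that contains this string and extends all earlier tables.

\begin{lemma}\label{lem:game}
If $\Psi$ is false, the adversary can ensure that at most $r_j:=\lfloor (j-1)/2\rfloor$ rounds are completed. For odd $j$, this holds even if the first table need not contain the first string.
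\end{lemma}
\begin{proof}
For odd $j$, the adversary uses the first round only to read $a_0=f()$. For even $j$, the value of $a_0$ is irrelevant. The adversary then follows a strategy that falsifies $\psi$: name $b_1$, read $a_1=f(b_1)$, name the response $b_2$, read $a_2=f(b_1,b_2)$, and so on. A table completing the round of $b_m$ would certify that $\psi(a_0,b_1,\dots,b_m,a_m)=1$, which is false.
\end{proof}

\subsection{Tools}

We write $[M]=\{1,\dots,M\}$, and $\avg_G y$ for the average of a vector $y$ over an index set $G$. The first lemma is a form of soft decoding for Reed--Solomon codes concatenated with Hadamard codes, cf.~\cite{GS00}.

\begin{lemma}\label{lem:list}
Let $B\ge2$ be a constant power of two and let $0<\mu<1$ be a rational constant. There are a set $Q$, whose size is a power of two between $n$ and $n^{O(1)}$, and sets $C(b)\subseteq Q$ of size $|Q|/B$ for $b\in\{0,1\}^n$, such that for rational $y\in[0,1]^Q$ the set
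\[
\List(y)=\{b:\ \avg_{C(b)}y\ge\avg_Qy+\mu\}
\]
can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\F$ be the smallest extension field of $\F_B$ with $|\F|\ge64nB/\mu^4$, and let $\Tr\colon\F\to\F_B$ be the trace. Let $P_b$ be the polynomial of degree less than $n$ with coefficient vector $b$. Put
\[
Q=\F\times\F\times\F_B,\qquad C(b)=\{(\alpha,\lambda,\Tr(\lambda P_b(\alpha))):\alpha,\lambda\in\F\}.
\]
For $\beta\in\F$, let $e_\beta\in\mathbb R^{\F\times\F_B}$ be the indicator vector of $\{(\lambda,\Tr(\lambda\beta)):\lambda\in\F\}$ minus the constant $1/B$. Two such sets share exactly $|\F|/B$ points. Hence the $e_\beta$ are pairwise orthogonal, and $\|e_\beta\|^2\le|\F|$.

Let $h(\alpha,\beta)=\langle y(\alpha,\cdot,\cdot),e_\beta\rangle/|\F|\le1$. Bessel's inequality gives $\sum_\beta h(\alpha,\beta)^2\le B$ for each $\alpha$. So at most $4B|\F|/\mu^2$ points $(\alpha,\beta)$ satisfy $h(\alpha,\beta)\ge\mu/2$. If $b\in\List(y)$, the average of $h(\alpha,P_b(\alpha))$ over $\alpha$ is at least $\mu$, so $P_b$ passes through at least $\mu|\F|/2$ of these points. Given $N$ points, the algorithm of \cite{GS99} lists all polynomials of degree less than $n$ through more than $\sqrt{nN}$ of them, in time polynomial in $N$ and $|\F|$. By the choice of $\F$, its output includes $P_b$ for all $b\in\List(y)$. It remains to test each output.
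\end{proof}

\begin{lemma}\label{lem:sampler}
For each $\xi>0$ there is $D(\xi)$ such that one can construct, in time polynomial in $M$, a $D(\xi)$-regular multigraph on $[M]$ with the following property. For every function $[M]\to\{0,1\}$, the average over the neighbors of a vertex differs from the overall average by more than $\xi$ for at most $\xi M$ vertices.
\end{lemma}
\begin{proof}
Take an explicit expander whose normalized nontrivial eigenvalues have absolute value at most $\xi^{3/2}$ \cite{HLW06}. The mean squared difference is at most $\xi^3$, and Markov's inequality applies.
\end{proof}

We call such a graph a \emph{$\xi$-sampler}. Next, we use the following theorem on proofs of proximity \cite{BGH06,DR06,Din07}. For each $\delta'>0$ there are $\gamma'>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints of constant arity on its inputs and on auxiliary Boolean variables. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates at most a $\gamma'$-fraction of them, its input part is within relative distance $\delta'$ of an accepted input. We need a slight variant.

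\begin{lemma}\label{lem:tester}
For all $\delta>0$ and $h\in\mathbb N$ there are $\gamma>0$ and a polynomial-time algorithm that does the following. Given a circuit whose input consists of at most $h$ blocks, each of length at least $n$, it outputs a list of Boolean constraints of constant arity such that:
\begin{enumerate}
\item[(a)] every accepted input extends to an assignment satisfying all constraints;
\item[(b)] if an assignment violates at most a $\gamma$-fraction of the constraints, some accepted input differs from it in at most a $\delta$-fraction of each block;
\item[(c)] each variable occurs in at most a $1/n$-fraction of the constraints.
\end{enumerate}
\end{lemma}
\begin{proof}
Repeat each block until all blocks have the same length. Apply the quoted theorem, with $\delta'=\delta/(2h)$, to a circuit that accepts exactly the repeated versions of accepted inputs. Take $n$ disjoint copies of the result, inputs included. In each copy, tie every input to the original bit it repeats by an equality constraint. Duplicate constraints so that both kinds are equally numerous in each copy. Then (a) and (c) hold.

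Let $\gamma=\min\{\gamma'/2,\delta/(4h)\}$. In the situation of (b), some copy violates at most a $2\gamma$-fraction of either kind. The repeated original input is then within distance $\delta'+2\gamma\le\delta/h$ of a repeated accepted input, which gives (b).
\end{proof}

The last tool checks a constraint without revealing its variables. A \emph{probe} is a set of variables together with a set of allowed assignments to them, called its \emph{views}. Consider a satisfiable constraint on $d$ Boolean variables, whose values are given as $u^0\oplus u^1$ for two \emph{shares} $u^0,u^1\in\{0,1\}^d$. Let $J=2^d$, and list all satisfying assignments, with repetitions, as $(\sigma_l)_{l\in\mathbb Z_J}$. The \emph{gadget} of the constraint has new variables $h,h'\in\mathbb Z_J$ and $v^0,v^1\in(\{0,1\}^d)^{\mathbb Z_J}$, and three probes:
\begin{itemize}
\item $(h,v^0,v^1)$, whose views are the assignments with $v^0_l\oplus v^1_l=\sigma_{l+h}$ for all $l$;
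\item for $e=0,1$, the probe $(h',v^e,u^e)$, whose views are the assignments with $v^e_{h'}=u^e$.
\end{itemize}
Each of the three probes has $J2^{dJ}$ views.

\begin{lemma}\label{lem:gadget}
If an assignment induces a view on all three probes, then $u^0\oplus u^1$ satisfies the constraint. Conversely, let $\sigma$ satisfy the constraint, let $u^0$ be uniformly random, and let $u^1=u^0\oplus\sigma$. Then the gadget variables can be chosen at random so that each probe receives a uniformly distributed view.
\end{lemma}
\begin{proof}
In the first case $u^0\oplus u^1=\sigma_{h'+h}$. For the converse, choose $h$ uniformly, and let $h'=l^*-h$ for a fixed $l^*$ with $\sigma_{l^*}=\sigma$. Put $v^0_{h'}=u^0$, choose the other entries of $v^0$ uniformly, and put $v^1_l=v^0_l\oplus\sigma_{l+h}$. Each of the pairs $(h,v^0)$, $(h',v^0)$ and $(h',v^1)$ is uniform, and these pairs parametrize the views of the three probes.
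\end{proof}

\subsection{Construction of the Modules}

Fix a constant $\eps\le1/8$ that is a power of $1/2$, and let $B=8/\eps$. A \emph{layout} is a sequence of at most $2K$ \emph{modules} $i=1,2,\dots$, each with a set $P(i)$ of fewer than $K$ earlier modules, its \emph{parents}. Module $i$ \emph{holds} the modules in $P(i)\cup\{i\}$. The construction has a \emph{graph version} and a \emph{hypergraph version}, which differ only in how a module is linked to its parents. We omit the index $i$ when it is clear.

\paragraph{Constants.}
The constants are chosen from the last module to the first. For module $i$ let
\[
\mu_i=\frac1{2B}\min_{i'>i}\varphi_{i'},\qquad \eta_i=\frac{\eps\mu_i^2}8,\qquad R_i=\eta_i^{-2},
\]
where the empty minimum is $1$. Let $\gamma_i$ be given by Lemma~\ref{lem:tester} for $\delta=\eta_i$ and $h=K+1$. Choose $\xi_i>0$ with
\begin{equation}\label{eq:xi}
\xi_i\le\frac{\gamma_i}6,\qquad \xi_i\le\frac{\eta_i}{10R_i},\qquad \xi_i\le\frac{\eta_{i'}}{16KD_{i'}R_{i'}}\quad\text{for all }i'>i .
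\end{equation}
Put $D_i=D(\xi_i)$ and $\xi_i'=\eta_i/(6D_iR_i)$. Finally, let $\varphi_i=2^{-2|P(i)|D_i}$ in the graph version and $\varphi_i=1$ in the hypergraph version. None of these numbers depends on $\Psi$.

\paragraph{The circuit.}
Each module uses the objects $Q$, $C(\cdot)$ and $\List$ of Lemma~\ref{lem:list} for its own $\mu$. We only consider vectors $y$ whose entries are multiples of $\eta$. Let $L$ be a polynomial bound on the size of their lists in all modules. Write tables with $|\Lambda|\le2KL$ as bit strings of one polynomial length. Encode these strings by an explicit binary linear code of polynomial length and relative distance at least $1/4$.

The circuit of module $i$ has an input block $z^{i,p}$ for each module $p$ that $i$ holds. One more block describes a vector $y\in[0,1]^Q$. It has $1/\eta$ bits for each $g\in Q$, and $y_g$ is their average. The circuit accepts if
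\begin{itemize}
\item the blocks $z^{i,p}$ are codewords of tables that form a chain in the order of the modules,
\item $\avg_Qy\le\mu/2+2\eta$, and
\item the table encoded by $z^{i,i}$ contains all of $\List(y)$.
\end{itemize}
The circuit has polynomial size. Lemma~\ref{lem:tester} turns it into the \emph{circuit constraints}.

\paragraph{Bundles and flags.}
Let $U$ be a sufficiently large power of two that is polynomially bounded and common to all modules. The set of \emph{bundles} of a module is $\Omega=Q\times[M]$, where $M$ is determined by
\[
U=\mu|\Omega|/2 .
\]
So $|\Omega|$ is a power of two. We take $U$ so large that $M$ exceeds $n$, the code length and the number of circuit constraints.

Each bundle $\omega$ has two Boolean variables $s_\omega,s'_\omega$, and is \emph{flagged} if both are $1$. Fix a $\xi'$-sampler on $[M]$. For each $(g,l)\in\Omega$, a \emph{counting constraint} requires that at most a $y_g$-fraction of the bundles $(g,l')$ are flagged, where $l'$ ranges over the neighbors of $l$ with multiplicity.

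We pad all constraints of the module to a common constant arity, using fresh dummy variables. Every constraint is satisfiable, because the circuit accepts $y=0$ together with copies of a table with $\Lambda=\emptyset$. All variables introduced so far are called \emph{hidden}.

\paragraph{Visible variables and probes.}
Vertices will only refer to the following \emph{visible} variables:
\begin{itemize}
\item two shares $u^0(z),u^1(z)$ of each hidden variable $z$;
\item the variables of one gadget for each constraint, built on these shares;
\item bits $\hat s_\omega,\hat s'_\omega$ for each bundle $\omega$;
\item a bit $w^{i,p}_l$ for each parent $p$ and each position $l$ of the code.
\end{itemize}
The \emph{link equations} of module $i$ are
\begin{equation}\label{eq:link}
u^e(z^{p,p}_l)\oplus u^e(z^{i,p}_l)=w^{i,p}_l\qquad(p\in P(i),\ e\in\{0,1\},\ l\text{ a position}).
\end{equation}
The two equations for $p$ and $l$ together imply that the shares of $z^{p,p}_l$ and of $z^{i,p}_l$ represent the same bit.

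The probes of the module are divided into constantly many \emph{types}.
\begin{enumerate}
\item \emph{Gadget probes} form three types for the circuit constraints and three for the counting constraints.
\item \emph{Opening probes} are $(\hat s_\omega,u^0(s_\omega),u^1(s_\omega))$, with the four views in which $\hat s_\omega=u^0(s_\omega)\oplus u^1(s_\omega)$. They form one type, and the analogous probes for $s'$ form another.
\item \emph{Single bits}, with both values as views, form a type $\{u^e(z^{i,p}_l)\}_l$ for each $e$ and each held module $p$, and a type $\{w^{i,p}_l\}_l$ for each parent $p$.
\item \emph{Link probes} exist in the graph version only. Each consists of the three variables of an equation~\eqref{eq:link}, with its four solutions as views. There is one type for each pair $(p,e)$.
\end{enumerate}
Probes of the same type have equally many views. We index the probes of each type by $\Omega$, repeating them cyclically. If a type has $N$ probes, each gets between $|\Omega|/(2N)$ and $2|\Omega|/N$ indices. A probe of a counting constraint gets exactly one.

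The \emph{support} of a gadget probe is the set of variables of its constraint. The support of any other probe is the one hidden variable $s_\omega$, $s'_\omega$ or $z^{i,p}_l$ to which it refers. Whenever a support contains one of $s_\omega,s'_\omega$, we add the other. Supports have constant size. Each hidden variable lies in the supports of an $O(1/n)$-fraction of the probes of each type, by Lemma~\ref{lem:tester}(c) and since $|Q|$ and the code length are at least $n$.

\paragraph{Questions.}
Fix a $\xi$-sampler on $\Omega$ and a cyclic order of $\Omega$. Let $N(\omega)$ be the set of neighbors of $\omega$, filled up to exactly $D$ elements from among the $D$ successors of $\omega$. Every element lies in at most $2D$ of these sets.

For each $q\in[R]$ and each type, we choose a permutation $\pi$ of $\Omega$. The $q$-th \emph{question} of bundle $\omega$ is the list that contains, for each type, the $D$ probes with indices in $\pi(N(\omega))$. The bundle is \emph{generic} if all entries of its $R$ questions have pairwise disjoint supports, and none of these supports contains $s_\omega$.

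\begin{lemma}\label{lem:generic}
The permutations can be chosen in polynomial time so that all but $\eta|\Omega|$ bundles are generic.
\end{lemma}
\begin{proof}
Identify $\Omega$ with a finite field and choose independent uniform maps $x\mapsto\alpha x+\beta$ with $\alpha\ne0$. For a fixed bundle, each entry of a question has a uniform index. The indices of any two entries are uniform either over all pairs or over all pairs of distinct elements. There are constantly many entries, so the bundle fails to be generic with probability $O(1/n)\le\eta$. There are only polynomially many choices of the maps, and we try them all.
\end{proof}

\paragraph{Vertices and edges.}
A \emph{label} of module $i$ consists of a bundle $\omega$, a number $q\in[R]$, and a view for each entry of the $q$-th question of $\omega$. It \emph{asserts} the values in these views, and it also asserts $\hat s_\omega=\hat s'_\omega=1$. The number $\nu_i$ of labels is polynomial. A set of labels from any modules is \emph{feasible} if
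\begin{itemize}
\item it contains at most one label from each bundle,
\item it does not assert two different values for one variable, and
\item in the hypergraph version, it does not assert three values that violate a link equation.
\end{itemize}
The vertex set $V_i$ of module $i$ consists of its labels that are feasible on their own. The other labels are kept only for counting. The feasible sets are the independent sets of a graph in the graph version, and of a hypergraph with edges of size two and three in the hypergraph version. Both can be constructed in polynomial time.

\subsection{Completeness}

Suppose that $\Psi$ is true. An assignment to the visible variables of an initial segment of the modules is \emph{honest} if it has two properties. First, it satisfies all link equations of these modules. Second, the shares of the blocks $z^{p,p}$ represent the codewords of a chain of tables $(\Lambda_p,f_p)$, which are restrictions of the fixed winning strategy and satisfy $|\Lambda_p|\le pL$.

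Given an assignment to the modules before $i$, a label of module $i$ is a \emph{candidate} if all its assertions about these modules are true. Only link probes make such assertions, and two of their four views agree with any given value of the parent's share. So exactly a $\varphi_i$-fraction of the labels of each question are candidates.

\begin{lemma}\label{lem:complete}
Let an honest assignment to the modules before $i$ be given. Let an arbitrary set of labels of module $i$ be called \emph{intact}, and suppose that at least a $\mu$-fraction of the candidates are intact. Then the assignment has an honest extension to module $i$ under which at least $(1-\eps\mu)U$ bundles contain an intact label all of whose assertions are true.
\end{lemma}
\begin{proof}
Let $\theta_{\omega,q}$ be the fraction of intact labels among the candidates for question $q$ of bundle $\omega$, and let $\theta_\omega$ be its average over $q$. Since $\sum_\omega\theta_\omega\ge\mu|\Omega|$, at least $(\mu-\eta)|\Omega|$ bundles have $\theta_\omega\ge\eta$. By Lemma~\ref{lem:generic}, we can fix a set $\Delta$ of exactly $(\mu-2\eta)|\Omega|$ generic bundles with $\theta_\omega\ge\eta$.

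We construct the extension at random. Choose the bits $s_\omega$ independently and uniformly. Put $s'_\omega=s_\omega$ for $\omega\in\Delta$, and $s'_\omega=1-s_\omega$ otherwise. The flagged bundles then form a random subset of $\Delta$ of expected size $U-\eta|\Omega|$. Let $\mathcal E$ be the event that there are at most $U$ of them. Chebyshev's inequality gives $\Pr[\mathcal E]\ge1-\eta$.

For $g\in Q$, take the fraction of flagged bundles in $\{g\}\times[M]$, add $\eta$, round up to a multiple of $\eta$ and truncate at $1$. This defines $y_g$. By Lemma~\ref{lem:sampler}, at most $\xi'|\Omega|$ counting constraints are violated. Let $\Lambda_i=\Lambda_{i-1}\cup\List(y)$, with $\Lambda_0=\emptyset$, and let $f_i$ be the restriction of the winning strategy. For each held module $p$, let $z^{i,p}$ encode $(\Lambda_p,f_p)$. If $\mathcal E$ holds, the circuit accepts, and we set the auxiliary variables so that all circuit constraints hold. Hidden variables that are still unset become $0$. Thus all hidden values are functions of $s=(s_\omega)_\omega$.

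Split each hidden value into two shares, with independent uniform first shares. Let $\hat s=s$ and $\hat s'=s'$. Define the bits $w^{i,p}_l$ by \eqref{eq:link}, which is possible because $z^{i,p}=z^{p,p}$. Fill the gadgets of the satisfied constraints as in Lemma~\ref{lem:gadget}, with independent randomness, and the other gadgets arbitrarily. The extension is honest.

Every probe now has a view, except possibly the gadget probes of violated constraints. For the analysis, give each of the latter an independent uniform \emph{fictitious} view. Each question then determines a candidate, which we call its \emph{answer}.

\medskip
\textbf{Claim:} If $\omega$ is generic, then $s_\omega$ and the answers to the $R$ questions of $\omega$ are independent, and each answer is uniform among the candidates for its question.

\emph{Proof of the claim.} Condition on $s$. The supports are disjoint, so the views depend on disjoint sets of the remaining random choices and are independent. A gadget probe has a uniform view, by Lemma~\ref{lem:gadget} or by the choice of the fictitious views. A single bit is uniform. A link probe is uniform on the two views that agree with the parent's share. None of these distributions depends on $s$. An opening probe shows one bit $s_{\omega'}$ or $s'_{\omega'}$ together with a uniform sharing of it. The bundles $\omega'$ that are opened are distinct and different from $\omega$. Hence, once the conditioning is removed, the opened bits and $s_\omega$ are independent and uniform. This proves the claim.

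\medskip
Call $\omega\in\Delta$ \emph{lucky} if $s_\omega=1$ and one of its answers is intact. By the claim, this has probability
\[
\frac12\Bigl(1-\prod_{q}(1-\theta_{\omega,q})\Bigr)\ge\frac12\bigl(1-\exp(-R\eta)\bigr)\ge\frac{1-\eta}2 .
\]
The expected number of lucky bundles is therefore at least $U-2\eta|\Omega|$. Outcomes outside $\mathcal E$ contribute at most $\eta|\Omega|$ to it. So some outcome in $\mathcal E$ has at least $U-3\eta|\Omega|$ lucky bundles.

In this outcome, at most $3\xi'|\Omega|$ probes have fictitious views, and each occurs in at most $2DR$ bundles. Discard these at most $\eta|\Omega|$ bundles. Each remaining lucky bundle is flagged and has an intact answer all of whose assertions are true. Their number is at least $U-4\eta|\Omega|=(1-\eps\mu)U$.
\end{proof}

Labels from distinct bundles whose assertions are true under one honest assignment form a feasible set. Hence the lemma can be applied to one module after another.

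\subsection{Soundness}

Now $\Psi$ is arbitrary. Let $I$ be a feasible set and $I_i=I\cap V_i$. Module $i$ is \emph{successful} if $|I_i|\ge\eps U$. A probe of module $i$ is \emph{covered} if some label in $I_i$ contains a view of it. Give the visible variables of module $i$ the values asserted by $I_i$, and default values where nothing is asserted. Adding the two shares then gives each hidden variable a value, which we call its \emph{raw value}.

\begin{lemma}\label{lem:decode}
Let module $i$ be successful. Then all but a $2\xi$-fraction of the probes of each type are covered. Moreover, some accepted input of the circuit differs from the raw values in at most an $\eta$-fraction of each block, and its vector $y^*$ satisfies
\begin{equation}\label{eq:count}
\bigl|\{v\in I_i:\text{the bundle of $v$ is in }G\times[M]\}\bigr|\le M\sum_{g\in G}y^*_g+2\eta|\Omega|\qquad\text{for all }G\subseteq Q.
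\end{equation}
In particular, $|I_i|\le(1+\eps\mu)U$.
\end{lemma}
\begin{proof}
Some $q\in[R]$ is used by $I_i$ in at least $\eps\mu|\Omega|/(2R)>\xi|\Omega|$ bundles. By the sampler property, the sets $N(\omega)$ of these bundles cover all but $\xi|\Omega|$ elements of $\Omega$. In each type, therefore, at most $\xi|\Omega|$ indices are missed, and so at most a $2\xi$-fraction of the probes.

By Lemma~\ref{lem:gadget}, the raw values violate at most a $6\xi$-fraction of the circuit constraints and of the counting constraints. Since $6\xi\le\gamma$, Lemma~\ref{lem:tester}(b) gives the accepted input. Its vector $y^*$ and the raw vector $y$ satisfy $\sum_g|y_g-y^*_g|\le\eta|Q|$.

A label in bundle $\omega$ asserts $\hat s_\omega=\hat s'_\omega=1$. For all but $4\xi|\Omega|$ bundles, both opening probes are covered. So all but $4\xi|\Omega|$ of the bundles used by $I_i$ are flagged under the raw values. Now sum the counting constraints of one $g$. As the sampler is regular, the number of flagged bundles in $\{g\}\times[M]$ is at most $My_g$ plus the number of violated constraints of $g$. The total error is at most $(4\xi+6\xi+\eta)|\Omega|\le2\eta|\Omega|$, which proves \eqref{eq:count}. For $G=Q$ we obtain $|I_i|\le U+4\eta|\Omega|=(1+\eps\mu)U$.
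\end{proof}

For a successful module $i$, fix one such accepted input as a function of $I_i$. Denote its tables by $\cT^i_p$, and call $\cT_i:=\cT^i_i$ \emph{the table of module $i$}. It extends every $\cT^i_p$.

\begin{lemma}\label{lem:link}
If module $i$ and its parent $p$ are successful, then $\cT^i_p=\cT_p$. In the graph version, more generally, $\cT^i_p=\cT^{i'}_p$ for any two successful modules $i,i'$ that hold $p$.
\end{lemma}
\begin{proof}
Consider the hypergraph version. For all but a $(4\xi_p+6\xi_i)$-fraction of the positions $l$, the set $I_p$ asserts both shares of $z^{p,p}_l$, and $I_i$ asserts $w^{i,p}_l$ and both shares of $z^{i,p}_l$. By feasibility, both link equations hold at such a position. So the raw values of $z^{p,p}_l$ and $z^{i,p}_l$ agree.

Consider the graph version. For all but a $4\xi_i$-fraction of the positions, $I_i$ asserts both shares of $z^{p,p}_l$, and their sum is the raw value of $z^{i,p}_l$. This follows from the single-bit probes if $p=i$, and from the link probes otherwise. The same holds for $i'$, and the assertions of $I_i$ and $I_{i'}$ are consistent. So the raw values of $z^{i,p}$ and $z^{i',p}$ agree on all but a $(4\xi_i+4\xi_{i'})$-fraction of the positions.

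In both cases, Lemma~\ref{lem:decode} shows that the two codewords have relative distance less than $1/4$. Hence they are equal.
\end{proof}

The last lemma shows that the adversary can name a string.

\begin{lemma}\label{lem:aim}
Let $I'$ be a feasible set of vertices from modules before $i$. In the graph version, assume that each parent of $i$ is held by a module that is successful in $I'$. Then for every $b\in\{0,1\}^n$ there is a set $A_b\subseteq V_i$ with $|A_b|\le(1-1/B)\varphi_i\nu_i$ such that the following holds. If $I\supseteq I'$ is feasible and disjoint from $A_b$, and module $i$ is successful in $I$, then $\cT_i$ contains $b$.
\end{lemma}
\begin{proof}
Call a bundle \emph{loose} if one of its questions has a link probe whose parent share is not asserted by $I'$. In the hypergraph version there are no loose bundles. In the graph version, consider the link type $(p,e)$, and let $i'<i$ be a successful module that holds $p$. By Lemma~\ref{lem:decode}, the share $u^e(z^{p,p}_l)$ is asserted for all but a $2\xi_{i'}$-fraction of the positions. The exceptional positions account for at most $4\xi_{i'}|\Omega|$ indices, each of which occurs in at most $2DR$ bundles. There are fewer than $2K$ link types. So by \eqref{eq:xi}, at most $\eta|\Omega|$ bundles are loose.

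Let $A_b$ consist of all vertices that are consistent with the assertions of $I'$ and whose bundle is neither loose nor in $C(b)\times[M]$. In a bundle that is not loose, at most a $\varphi_i$-fraction of the labels are consistent with $I'$. This gives the bound on $|A_b|$.

If $I$ is as stated, at least $\eps U-\eta|\Omega|$ vertices of $I_i$ have their bundle in $C(b)\times[M]$. By \eqref{eq:count},
\[
M\sum_{g\in C(b)}y^*_g\ge\Bigl(\frac{\eps\mu}2-3\eta\Bigr)|\Omega|\ge\frac{\eps\mu}4|\Omega| .
\]
Thus $\avg_{C(b)}y^*\ge B\eps\mu/4=2\mu$. On the other hand, $\avg_Qy^*\le\mu/2+2\eta\le\mu$. So $b\in\List(y^*)$, and $\cT_i$ contains $b$.
\end{proof}

We say that the adversary \emph{aims at $b$} when attacking $A_b$.

\section{Upper Bounds for Packing Problems}\label{sec:upper}

We show that a player who may act in only $m$ of $k$ stages, chosen adaptively, still earns an $m/k$-fraction of the value. The argument uses no property of budgeted sets except that their elements have polynomial size and can be recognized in polynomial time.

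Put $\cU^0=\{c^0\}$. For a set $S\in\X$ of items already picked, the value of the remaining game is given by $F_K(S)=0$ and
\[
F_\tau(S)=\min_{c\in\cU^\tau}\max_x\,\bigl[c(x)+F_{\tau+1}(S\cup x)\bigr].
\]
Here and below, $x$ ranges over the subsets of $E\setminus S$ with $S\cup x\in\X$. We have $\Rob=F_0(\emptyset)$. Since the player can pick nothing, $F_\tau(S)\ge F_{\tau+1}(S)\ge0$. Since $\X$ is closed under subsets,
\begin{equation}\label{eq:mono}
F_\tau(S)\ge F_\tau(S')\qquad\text{for }S\subseteq S'.
\end{equation}
The value with at most $m$ actions is given by $W^0_\tau=W^m_K=0$ and
\begin{equation}\label{eq:W}
W^m_\tau(S)=\max\Bigl\{W^m_{\tau+1}(S),\ \min_{c\in\cU^\tau}\max_x\,\bigl[c(x)+W^{m-1}_{\tau+1}(S\cup x)\bigr]\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:skip}
Let $k=K-\tau\ge1$ and $0\le m\le k$. Then $\frac mkF_\tau(S)\le W^m_\tau(S)\le F_\tau(S)$.
\end{lemma}
\begin{proof}
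We use induction on $k$. The upper bound and the cases $m=0$ and $m=k$ follow directly from the recursions. Let $0<m<k$ and $v=F_\tau(S)$.

\textbf{Case 1:} $F_{\tau+1}(S)\ge\frac{k-1}kv$. Then the first term of \eqref{eq:W} is at least $\frac m{k-1}F_{\tau+1}(S)\ge\frac mkv$.

\textbf{Case 2:} $F_{\tau+1}(S)<\frac{k-1}kv$. For any $c$, choose $x$ with $c(x)+v'\ge v$, where $v'=F_{\tau+1}(S\cup x)$. By \eqref{eq:mono} we have $v'<\frac{k-1}kv$. Therefore
\[
c(x)+W^{m-1}_{\tau+1}(S\cup x)\ge v-v'+\frac{m-1}{k-1}v'=v-\frac{k-m}{k-1}v'\ge\frac mkv .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, membership]
For $t'>0$ and $m\ge1$, the inequality $W^m_\tau(S)\ge t'$ holds if and only if, for some stage $\tau'\ge\tau$,
\[
\forall c\in\cU^{\tau'}\ \exists x:\quad W^{m-1}_{\tau'+1}(S\cup x)\ge t'-c(x).
\]
For $t'\le0$ it always holds. The classes $\Pi^p_{2m}$ are closed under finite unions. By induction on $m$, the inequality can therefore be decided in $\Pi^p_{2m}$.

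If $\rho\ge K/m$, we accept when $W^m_0(\emptyset)\ge t/\rho$. This is a $\Pi^p_{2m}$ condition. If $\rho\ge(K-1)/m$, we accept when some $x\in\X$ satisfies $c^0(x)+W^m_1(x)\ge t/\rho$. This is a $\Sigma^p_{2m+1}$ condition. By Lemma~\ref{lem:skip}, both tests accept if $\Rob\ge t$ and reject if $\Rob<t/\rho$.
\end{proof}

\section{Hardness Under Discrete Budgeted Uncertainty}\label{sec:hard}

The multi-stage reductions share the following setup. We reduce from $\mathrm{QSAT}_j$. Unless stated otherwise, all stages are \emph{active} if $j$ is odd, and all stages except stage $0$ are active if $j$ is even. The number $K_j$ of active stages then satisfies
\begin{equation}\label{eq:ratio}
K_j/r_j=\rho_{j-1},
\end{equation}
where both sides are infinite for $j=2$.

Each module belongs to an active stage. In that stage its vertices have nominal profit $1$ and reduced profit $0$. In all other stages they have profit $0$. By \eqref{eq:mono}, we may assume that the player never picks a vertex whose current profit is $0$. When applying Lemma~\ref{lem:complete}, we call all labels intact that are not attacked.

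For a suitable number $r$, each reduction establishes two claims.

\medskip
\textbf{Claim 1:} If $\Psi$ is true, the player can earn $(1-\eps)U$ in every active stage.

\textbf{Claim 2:} If $\Psi$ is false, the adversary can ensure that only one module yields profit in each stage, and that at most $r$ modules are successful.
\medskip

With $K'$ active stages, Claim~1 gives $\Rob\ge t:=K'(1-\eps)U$. Claim~2 and Lemma~\ref{lem:decode} give $\Rob\le(r+K\eps)U$. For small enough $\eps$, the two claims therefore show that $\rho$-\Gap{} is $\Lev_j$-hard whenever $\rho r<K'$.

\subsection{Robust Multi-Stage Independent Set in Hypergraphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, hardness]
We use the hypergraph version with one module for each active stage. The parents of a module are all earlier modules. If module $i$ belongs to stage $\tau\ge1$, the budget is
\begin{equation}\label{eq:budget}
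\Gamma_\tau=(1-1/B)\varphi_i\nu_i .
\end{equation}

\emph{Proof of Claim 1.} The player maintains an honest assignment. Module $i$ has $\varphi_i\nu_i$ candidates, so any attack leaves a fraction of at least $1/B\ge\mu_i$ of them intact. The player extends the assignment by Lemma~\ref{lem:complete} and picks the resulting labels, one from each bundle.

\emph{Proof of Claim 2 for $r=r_j$.} The adversary simulates the strategy of Lemma~\ref{lem:game}. In each stage $\tau\ge1$, the adversary aims at the string that this strategy currently names. If the module is unsuccessful, the simulation does not advance. If it is successful, its table is taken as the player's move. This table contains the named string by Lemma~\ref{lem:aim}, and it extends the tables of all earlier successful modules by Lemma~\ref{lem:link}. No string can be named in stage $0$. But this stage is active only for odd $j$, where the first string is irrelevant. So each successful module completes a round, and there are at most $r_j$ of them.

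By \eqref{eq:ratio}, the problem is $\Lev_j$-hard for all $\rho<\rho_{j-1}$.
\end{proof}

\subsection{Robust Multi-Stage Independent Set in Graphs}

In a graph, an earlier choice can influence a later stage only by making vertices unavailable. If the player skips a stage, more vertices remain available later, and the budget \eqref{eq:budget} may no longer suffice for aiming. This is the reason for the extra assumption in Lemma~\ref{lem:aim}. We give three layouts in which it can be met.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Membership is part of Theorem~\ref{thm:main}. For hardness we use the graph version. In Cases 1 and 2 there is one module for each active stage, the budgets are given by \eqref{eq:budget}, and Claim~1 is proved as above.

\medskip
\textbf{Case 1:} $j\in\{2,2K-2,2K-1\}$. If $j=2$, we make only stage $1$ active. For all three values of $j$ there are then $r_j+1$ active stages. The parents of a module are all earlier modules. As long as all modules have been successful, Lemma~\ref{lem:aim} applies, and the adversary simulates the table game as above. So not all $r_j+1$ modules are successful. This proves Claim~2 for $r=r_j$, and hence $\Lev_j$-hardness for $\rho<\rho_{j-1}$.

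\medskip
\textbf{Case 2:} $j=3$. Every module other than module $1$ has module $1$ as its only parent. Let $\Psi$ be false. The adversary waits for the first successful module $i$ and reads $a_0=f()$ from $\cT^i_1$. There is a string $b$ such that $\psi(a_0,b,a_1)=0$ for all $a_1$. Since module $i$ holds module $1$, the adversary can aim at $b$ in every later stage. The table of a later successful module $i'$ would contain $b$ and extend $\cT^{i'}_1=\cT^i_1$, which is impossible. This proves Claim~2 for $r=1$, and hence $\Sigma_3^p$-hardness for $\rho<K=\rho_2$.

\medskip
\textbf{Case 3:} $4\le j\le2K-3$. We reduce from $\mathrm{QSAT}_{j-2}$, which has the same active stages as $\mathrm{QSAT}_j$. Each active stage has a module without parents, its \emph{recorder}. In an active stage $\tau\ge1$, the recorder is followed by a second module, the \emph{checker}, whose parents are the recorders of all earlier stages.

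Let $Z$ be a polynomially bounded common multiple of all $\nu_i$. Within each module, replace every label by the same number of copies, so that a recorder has $BZ$ copies in total and a checker has $Z$. The copies of a label stay in its bundle, so at most one of them can be picked. A label is intact if one of its copies is not attacked. Every budget is $BZ$.

\emph{Proof of Claim 1.} Stage $0$ is treated as before. Consider a later stage, and let $\varphi$ be the constant of its checker. The candidates of both modules are determined by the honest assignment to earlier stages, and they have $BZ+\varphi Z$ copies in total. At least $\varphi Z$ of these copies are not attacked. So either a $\varphi/(2B)$-fraction of the candidates of the recorder is intact, or half of the candidates of the checker are. By the choice of the constants $\mu_i$, Lemma~\ref{lem:complete} applies to one of the two modules, and the player earns $(1-\eps)U$ there. In the other module the player picks nothing, and extends the honest assignment by applying the lemma with all labels intact.

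\emph{Proof of Claim 2 for $r=r_{j-2}+1$.} As long as the tables of the successful recorders form a chain, the adversary regards them as the player's moves in the table game. In the current stage, the adversary attacks the whole checker, and aims in the recorder at the string named by the strategy of Lemma~\ref{lem:game}. Aiming is possible because a recorder has no parents. The total cost is at most $Z+(1-1/B)BZ=BZ$.

At most $r_{j-2}$ rounds can be completed. So the chain breaks at the latest with the $(r_{j-2}+1)$-st successful recorder. From then on, the adversary attacks the whole recorder in each stage. If a later checker $i$ were successful, its tables $\cT^i_p$ would form a chain. By Lemma~\ref{lem:link}, they include the tables of all successful recorders, a contradiction.

Since $r_{j-2}+1=r_j$, equation \eqref{eq:ratio} gives $\Lev_{j-2}$-hardness for all $\rho<\rho_{j-1}$.
\end{proof}

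\subsection{Robust Recoverable Independent Set}

Let $\X$ be the family of independent sets of a graph. Given first-stage profits $c^0$, a discrete budgeted set $\cU$ with budget $\Gamma$, and a recovery parameter $k$, the recoverable problem of \cite{GLW22} has the value
\[
\Rob=\max_{x\in\X}\ \min_{c\in\cU}\ \max_{x'\in\X,\ |x\triangle x'|\le k}\ c^0(x)+c(x').
\]
Here one budget has to cover both the vertices that are kept and those that are added. The first-stage solution can therefore be valuable just because it absorbs the budget. We combine this observation with the blow-up technique of \cite{GLW22}.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Membership in $\Sigma_3^p$ is immediate. We reduce from $\mathrm{QSAT}_3$, using the graph version with two modules, where $P(2)=\{1\}$. Write $\varphi=\varphi_2$, so that $\mu_2=1/(2B)$ and $\mu_1=\varphi/(2B)$. Let $k$ be the number of bundles of module $2$. Choose a polynomially bounded common multiple $Z$ of $U$, $\nu_2$ and $4B/\varphi$ with
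\[
Z\ge4kU\qquad\text{and}\qquad k/\eps\le\varphi Z/(8B).
\]
Replace each vertex of module $1$ by $2Z/U$ pairwise non-adjacent copies with the same neighbors, each of nominal profit $\eps U/k$. Replace each label of module $2$ by $Z/\nu_2$ copies within its bundle, each of nominal profit $1$. All reduced profits and all first-stage profits are $0$. The budget is
\[
\Gamma=2Z+\Bigl(1-\frac3{4B}\Bigr)\varphi Z .
\]
Note that $(1\pm\eps\mu_1)U$ labels of module $1$ have $2Z\pm\eps\varphi Z/B$ copies.

\medskip
\textbf{Claim 1:} If $\Psi$ is true, then $\Rob\ge(1-\eps)U$.

\emph{Proof of the claim.} Apply Lemma~\ref{lem:complete} to module $1$ with all labels intact, take one resulting label from each bundle, and let $x$ consist of all their copies. If at least $k/\eps$ vertices of $x$ are not attacked, then $x'=x$ earns at least $U$. Otherwise the number of attacked vertices in module $2$ is at most
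\[
\Gamma-|x|+\frac k\eps\le\Bigl(1-\frac3{4B}+\frac\eps B+\frac1{8B}\Bigr)\varphi Z\le(1-\mu_2)\varphi Z .
\]
The candidates of module $2$ have $\varphi Z$ copies, so Lemma~\ref{lem:complete} applies to it. The player adds at most $k$ vertices to $x$ and earns at least $(1-\eps)U$.

\medskip
\textbf{Claim 2:} If $\Psi$ is false, then $\Rob\le2\eps U$.

\emph{Proof of the claim.} Let $x\in\X$, and let $x_1$ be its part in module $1$. By Lemma~\ref{lem:decode}, $x_1$ uses at most $(1+\eps\mu_1)U$ labels. The adversary attacks all of $x_1$. Module $1$ can then contribute only through at most $k$ added vertices, whose total profit is at most $\eps U$. Let $I'$ be the set of labels that have more than $k$ copies in $x_1$. Every recovery $x'$ keeps a copy of each of them.

If $|I'|<\eps U$, then $|x_1|\le2\eps Z+2kU\le Z$. Since $\Gamma\ge2Z$, the adversary can also attack all of module $2$.

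Otherwise module $1$ is successful in $I'$. Read $a_0=f()$ from its table $\cT_1$, and choose $b$ with $\psi(a_0,b,a_1)=0$ for all $a_1$. The adversary attacks all copies of the set $A_b$ that Lemma~\ref{lem:aim} provides for $I'$. The total cost is at most
\[
2Z+\frac{\eps\varphi Z}B+\Bigl(1-\frac1B\Bigr)\varphi Z\le\Gamma .
\]
The labels of the unattacked vertices of $x'$ in module $2$ form a feasible set together with $I'$. If there were at least $\eps U$ of them, then $\cT_2$ would contain $b$ and extend $\cT_1$, which is impossible. So module $2$ contributes less than $\eps U$. This proves the claim.

\medskip
The theorem follows by choosing $\eps$ with $2\eps\rho<1-\eps$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For robust multi-stage packing, the approximation factor determines the level in the polynomial hierarchy. A decision maker who acts in only $m$ adaptively chosen stages loses a factor of at most $K/m$, or $(K-1)/m$ if the first stage is used in addition. For packing programs, no better factor can be achieved on the corresponding level unless the hierarchy collapses. Recoverable independent set admits no such trade-off.

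Several questions remain. For graphs with $K\ge4$ and $4\le j(K,\rho)\le2K-3$, we have located the problem only between $\Lev_{j-2}$ and $\Lev_j$. If $K$ is part of the input, Theorem~\ref{thm:graph} shows that every constant factor is hard for every level of the hierarchy, but we have not proved PSPACE-hardness. Finally, our results do not cover minimization problems such as vertex cover. Its two-stage version lies in $\Sigma_2^p$ at the factor $2$, because the last quantifier can be replaced by a nominal $2$-approximation. It would be interesting to know the exact factor at which it stops being $\Sigma_3^p$-hard.

\end{document}
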